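# A restarted GMRES can beat the eigenvalue bound for every real right-hand side

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study GMRES($s$) for real matrices and real initial residuals. Let $\psi_s(A)$ be the worst relative residual after one cycle, and let $E_s(A)$ be the value of the corresponding min–max problem on the eigenvalues. The two numbers agree for normal matrices, and no estimate obtained from $\|p(A)\|$ can fall below $E_s(A)$. We prove that for every $R\ge 1$ and all sufficiently large $s$ there is a real matrix of order $s+1$ with $\psi_s(A)<E_s(A)^R<1$. Non-normality can therefore improve the guaranteed rate of a restarted GMRES by an arbitrary factor. Every $R<5/4$ already occurs for matrices of order four. In the opposite direction, all real non-singular matrices satisfy $\psi_s(A)\ge E_s(A)^{K}$ with $K=29^{s+2}$, so the improvement is bounded for a fixed restart.

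KEY WORDS: restarted GMRES; worst-case convergence; lower bounds; non-normal matrices

## 1. INTRODUCTION

Consider the system

$$Ax=b \tag{1.1}$$

with a non-singular $A\in\mathbb R^{n\times n}$, a real $b$ and a real initial approximation. One cycle of the restarted method GMRES($s$) of Saad and Schultz [1] replaces the residual $r_0$ by the shortest vector $r_s=p(A)r_0$ with $p\in\Pi_s$ and $p(0)=1$. Here $\Pi_s$ is the space of real polynomials of degree at most $s$. The smallest factor that bounds $\|r_s\|/\|r_0\|$ for all real $r_0$ is

$$\psi_s(A)=\max_{z\in\mathbb R^n,\ \|z\|=1}\ \min_{p\in\Pi_s,\ p(0)=1}\|p(A)z\| \tag{1.2}$$

Elman [2] proved $\psi_s(A)<1$ for matrices with a positive definite symmetric part. Zítko [3] extended this result by means of the higher powers of $A$; related conditions were later given in Reference [4]. The real form of his estimate (see Reference [3], Remarks 2 and 3 of Section 2) is

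$$\psi_s(A)^2\le q_s=1-\min_{z\in\mathbb R^n,\ \|z\|=1}\ \sum_{j=1}^s(z^{\mathrm T}A^jz)^2\Big/\sum_{j=1}^s\|A^j\|^2 \tag{1.3}$$

For a normal matrix with eigenvalues $\lambda_i$ he deduces convergence whenever the system

$$\alpha_i\ge0,\qquad \sum_i\alpha_i=1,\qquad \sum_i\alpha_i\lambda_i^j=0\quad(j=1,\dots,s) \tag{1.4}$$

has no solution. For normal matrices the best factor is known [5, 6] to be

$$E_s(A)=\min_{p\in\Pi_s,\ p(0)=1}\ \max_i|p(\lambda_i)| \tag{1.5}$$

We ask how far an estimate such as (1.3) can be improved when the eigenvalues are given and $A$ need not be normal. Most estimates pass through the ideal GMRES value $\min_p\|p(A)\|$ of Reference [7]. They cannot be smaller than $E_s(A)$, because a norm dominates the spectral radius. Zítko's argument lets the polynomial depend on the residual, so this obstruction does not apply to it.

Faber, Joubert, Knill and Manteuffel [8] and Toh [9] showed that $\psi_s(A)$ can be smaller than the ideal value; further examples are in Reference [10]. Those results compare $\psi_s(A)$ with a matrix norm. Toh's matrix, for instance, has only two distinct eigenvalues, so that $E_3=0$. Greenbaum, Pták and Strakoš [11] prescribe both the eigenvalues and the convergence curve, but for a single right-hand side. We know of no earlier matrix with $\psi_s(A)<E_s(A)$.

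Let $R_s$ be the least exponent such that

$$\psi_s(A)\ge E_s(A)^{R_s} \tag{1.6}$$

for all real non-singular matrices of all orders. The worst-case and ideal values agree for $s=1$ [5, 6], and so $R_1=1$. We prove

$$\tfrac54\le R_s\le 29^{s+2}\quad(s\ge3),\qquad\qquad \lim_{s\to\infty}R_s=\infty \tag{1.7}$$

The proofs use gradients of products of linear forms. Maximizing such a product is the idea of Zenger's lemma [12], which Wrobel [13] applied to joint numerical ranges. It also underlies work on plank and polarization problems [14, 15]. The description of step $n-1$ by a Vandermonde system in eigenvector coordinates follows Zavorin, O'Leary and Elman [16].

Section 2 proves the lower estimate of $\psi_s(A)$, states the main theorem and reduces it to a gradient inequality. Section 3 constructs functions satisfying that inequality. Section 4 compares the resulting restarted processes and lists what remains open.

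The following conventions are used. Arithmetic is exact and norms are Euclidean. We write $\mathbf i=\sqrt{-1}$, and $a\sim a'$ means $a/a'\to1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Finally,

$$\chi(x,y)=\log|x+\mathrm e^{\mathbf i\pi/6}y|=\tfrac12\log(x^2+\sqrt3\,xy+y^2),\qquad (x,y)\in\mathbb R^2\setminus\{0\}$$

## 2. LOWER ESTIMATE OF THE WORST RESIDUAL

We first show that the eigenvalues restrict the convergence of every real matrix.

**Theorem 2.1.** *Let $A$ be real and non-singular, let $s\ge1$ and put $K=29^{s+2}$. Then $\psi_s(A)\ge E_s(A)^K$.*

*Proof*

We may assume $E=E_s(A)>0$. Consider the functionals $p\mapsto\operatorname{Re}(\zeta p(\lambda))$ on $\Pi_s$, where $|\zeta|=1$ and $\lambda$ is an eigenvalue. Their convex hull has the support function $\max_\lambda|p(\lambda)|\ge E|p(0)|$, so it contains $p\mapsto Ep(0)$. Carathéodory's theorem gives $N\le s+2$ eigenvalues, possibly repeated, and complex numbers $w_i\ne0$ with

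$$p(0)=\operatorname{Re}\sum_{i=1}^Nw_ip(\lambda_i)\quad(p\in\Pi_s),\qquad \sum_{i=1}^N|w_i|=\frac1E \tag{2.1}$$

Put $\alpha_i=|w_i|$ and $\varepsilon=1/E-1$. Taking $p=1$ in (2.1), we find $\sum_i|w_i-\alpha_i|^2/\alpha_i=2\varepsilon$.

Choose $\ell_i\ne0$ with $\ell_i^{\mathrm T}A=\lambda_i\ell_i^{\mathrm T}$, and let $z$ maximize $\sum_i\alpha_i\log|\ell_i^{\mathrm T}z|-\frac12\|z\|^2$ over $\mathbb R^n$. Stationarity gives the first of the following formulas, and the second defines $y$:

$$z=\operatorname{Re}\sum_i\frac{\alpha_i\ell_i}{\ell_i^{\mathrm T}z},\qquad y=\operatorname{Re}\sum_i\frac{w_i\ell_i}{\ell_i^{\mathrm T}z}$$

By (2.1), $y^{\mathrm T}p(A)z=p(0)$ on $\Pi_s$. Hence $y^{\mathrm T}z=1$ and $\psi_s(A)\ge1/(\|y\|\|z\|)$.

Take a real unit vector $e$ with $e^{\mathrm T}(y-z)=\|y-z\|$ and put $\zeta_i=\ell_i^{\mathrm T}e/\ell_i^{\mathrm T}z$. Order the indices so that $|\zeta_1|\le\dots\le|\zeta_N|$, and let $S_i=\sum_{j\le i}\alpha_j|\zeta_j|^2$. The Cauchy–Schwarz inequality yields

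$$\|y\|\|z\|\le1+\tfrac12\|y-z\|^2\le1+\varepsilon S_N \tag{2.2}$$

To bound $S_N$, compare the maximum at $z$ with the values at $z\pm\sqrt u\,e$. This gives

$$\sum_j\alpha_j\log\bigl|1-u|\zeta_j|^2\bigr|\le\sum_j\alpha_j\log|1-u\zeta_j^2|\le u\qquad(u\ge0) \tag{2.3}$$

The mean of $\log|1-u|$ over $[0,a]$ is $a^{-1}(a-1)\log|a-1|-1$. It is at least $-2a$ for all $a>0$, and at least $1/2$ for $a\ge7$. If $\zeta_i\ne0$, averaging (2.3) over $[0,U]$ with $U=7/|\zeta_i|^2$ gives $\alpha_i/2-2US_{i-1}\le U/2$. Thus in all cases

$$\alpha_i|\zeta_i|^2\le7+28S_{i-1},\qquad S_i+\tfrac14\le29\left(S_{i-1}+\tfrac14\right)$$

Consequently $S_N\le K$, and (2.2) gives $1/\psi_s(A)\le1+K\varepsilon\le(1+\varepsilon)^K$. ■

*Remark 1*

A solution of (1.4) implies $E_s(A)=1$, and hence $\psi_s(A)=1$. Zítko's condition for normal matrices is therefore necessary for every real matrix, if convergence is required for all real residuals. This endpoint of the theorem is essentially Zenger's argument [12].

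The main theorem says that the exponent cannot be chosen independently of the restart.

**Theorem 2.2.** *For every $R\ge1$ there is an integer $s_0$ such that, for each $s\ge s_0$, some real non-singular matrix $A$ of order $s+1$ with simple eigenvalues satisfies*

$$\psi_s(A)<E_s(A)^R<1 \tag{2.4}$$

*If $R<5/4$, one can take $s_0=3$.*

We will choose weights and eigenvectors first. The next lemma then supplies the eigenvalues. Let $V$ be the real space of vectors $\nu\in\mathbb C^s$ with $\nu_{s-i}=\bar\nu_i$, the indices being read modulo $s$.

**Lemma 2.1.** *Let $w\in V$ and $\operatorname{Re}w_i>1$ for all $i$. There is a vector $\lambda\in V$ whose entries are distinct, differ from $0$ and $1$, and satisfy*

$$\sum_{i=1}^sw_i\lambda_i^j=1\qquad(j=1,\dots,s) \tag{2.5}$$

*Proof*

Given any solution, adjoin the node $1$ with the weight $-1$. If there were at most $s$ distinct non-zero nodes, the Vandermonde determinant would force the total weight at each of them to vanish. The total weight at $1$, however, equals $-1$ or has a positive real part. Every solution therefore has entries of the required kind.

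The admissible vectors $w$ form a convex set. It suffices to show that those for which (2.5) is solvable in $V$ form a non-empty, open and closed subset of it.

For small $\varepsilon>0$, the choice $\lambda_i=\varepsilon\mathrm e^{2\pi\mathbf ii/s}$, $w_i=s^{-1}\sum_{j=1}^s\lambda_i^{-j}$ is admissible and solves (2.5). Openness follows from the implicit function theorem, since the left-hand side of (2.5) maps $V$ to $\mathbb R^s$ and its Jacobian $(jw_i\lambda_i^{j-1})$ is non-singular at a solution.

Finally, let $w^{(k)}$ tend to an admissible $w$, with solutions $\lambda^{(k)}$. If these were unbounded, a limit point $\nu\neq0$ of $\lambda^{(k)}/\|\lambda^{(k)}\|$ would satisfy $\sum_iw_i\nu_i^j=0$ for $j=1,\dots,s$. The Vandermonde argument excludes this. A limit point of $\lambda^{(k)}$ thus solves (2.5). ■

**Lemma 2.2.** *Let $x_1,y_1,\dots,x_m,y_m,\xi$ be real affine functions on $\mathbb R^d$ with linearly independent gradients, let $a_j>2$, and put*

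$$F(z)=\sum_{j=1}^ma_j\chi(x_j(z),y_j(z))-\log|\xi(z)|-\tfrac12\|z\|^2 \tag{2.6}$$

*Suppose that $R\ge1$ and $\inf\|\nabla F\|^2>4R$, the infimum being taken over the domain of $F$. Then a matrix as in Theorem 2.2 exists for every $s\ge2m+1$.*

*Proof*

Fix $R'$ with $4R<4R'<\inf\|\nabla F\|^2$, and restrict $F$ to the span of the $2m+1$ gradients. Raise the dimension to $s$ by adding terms $3\chi(x,y)-\frac12(x^2+y^2)$ in new coordinates and, for even $s$, one term $2\log|t|-\frac12t^2$. None of these operations decreases the infimum.

We next make the affine functions linear. There is a vector $z_*$ such that $F(z)=H(z+z_*)-\frac12\|z\|^2$, where $H$ is a combination of logarithms of moduli of linear forms. In particular, $z^{\mathrm T}\nabla H(z)$ is constant. On $\mathbb R^{s+1}$ define

$$F_M(z,z_0)=H(z+z_0z_*/M)+M^2\log|z_0|-\tfrac12(\|z\|^2+z_0^2)$$

We claim that

$$\inf\|\nabla F_M\|^2\ge4R'\qquad\text{for all large }M \tag{2.7}$$

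Otherwise there are points, with $M\to\infty$, at which the gradient $(g,g_0)$ has a squared norm below $4R'$. Since $F_M$ is even, we may write $z_0=M\vartheta$ with $\vartheta>0$. Then $g+z=\nabla H(z+\vartheta z_*)$, so $(g+z)^{\mathrm T}(z+\vartheta z_*)$ is constant and $\|z\|\le C(1+\vartheta)$. The equation

$$g_0=M(1/\vartheta-\vartheta)+z_*^{\mathrm T}(g+z)/M$$

now forces $\vartheta\to1$. But $\nabla F(z+(\vartheta-1)z_*)=g-(\vartheta-1)z_*$, which contradicts the choice of $R'$. This proves (2.7).

From now on $z$ denotes the whole vector in $\mathbb R^n$, where $n=s+1$. We have

$$F_M(z)=\sum_{i=1}^nw_i\log|\ell_i^{\mathrm T}z|-\tfrac12\|z\|^2$$

with a basis $\ell_1,\dots,\ell_n$ of $\mathbb C^n$. Each term $a_j\chi$ contributes two conjugate vectors of weight $a_j/2$. The numbering can be chosen so that $\ell_n$ is real and $w_n=-1$, while the first $s$ indices satisfy $\ell_{s-i}=\bar\ell_i$ and $w_{s-i}=w_i>1$, modulo $s$.

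Take $\lambda_1,\dots,\lambda_s$ from Lemma 2.1 and put $\lambda_n=1$. The equations $\ell_i^{\mathrm T}A=\lambda_i\ell_i^{\mathrm T}$ define a real matrix $A$. With $W=\sum_iw_i$,

$$\sum_{i=1}^nw_ip(\lambda_i)=Wp(0)\quad(p\in\Pi_s),\qquad E_s(A)=\frac W{W+2} \tag{2.8}$$

The first equality is (2.5). It implies $E_s(A)\ge W/\sum_i|w_i|=W/(W+2)$, and this value is attained by the interpolating polynomial with $p(\lambda_i)=\operatorname{sign}(w_i)W/(W+2)$.

Let $z$ be a real unit vector whose residual $r$ after $s$ steps is non-zero. Expand $y=Wr/\|r\|^2$ as $\sum_i\eta_i\ell_i$. The orthogonality conditions of GMRES give $y^{\mathrm T}p(A)z=Wp(0)$ on $\Pi_s$. The $n$ eigenvalues are distinct, so comparison with (2.8) yields $\eta_i\ell_i^{\mathrm T}z=w_i$. Hence $z$ lies in the domain of $F_M$, and $\nabla F_M(tz)=y/t-tz$ for $t>0$.

For $t^2=\|y\|$, Inequality (2.7) reads $2\|y\|-2W\ge4R'$. Since $\|y\|=W/\|r\|$, we obtain

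$$\psi_s(A)\le\frac W{W+2R'}$$

As $M\to\infty$ we have $W\to\infty$, so eventually $1+2R'/W>(1+2/W)^R$. This is (2.4). ■

## 3. CONSTRUCTION OF THE EXAMPLES

We need functions (2.6) whose gradient is large everywhere. Without the term $-\log|\xi|$ such a function has critical points. The plan is to place all of them near the hyperplane $\xi=0$ and to make it costly to move any of them off it. The negative term then removes them all at once.

The construction rests on one property of $\chi$: it has two equilibria with the same value of $x$. Write $(X,Y)=\nabla\chi(x,y)$. This vector is the unique solution of

$$xX+yY=1,\qquad 2(Xy-Yx)=\sqrt3\,(yY-xX) \tag{3.1}$$

For $\beta\ge4$ define

$$\varphi=\varphi(\beta)=\frac{\sqrt{\beta^2+6}-\beta}{2\sqrt3},\qquad y_\pm=y_\pm(\beta)=\frac{\beta\pm\sqrt{\beta^2+4-4\varphi^2}}2$$

Then $2\beta\varphi=\sqrt3(1-2\varphi^2)$, $\ \varphi^2<3/(4\beta^2)$ and $y_\pm(y_\pm-\beta)=1-\varphi^2$. By (3.1), both points $(\varphi,y_\pm)$ satisfy $X=\varphi$ and $y-Y=\beta$.

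**Lemma 3.1.** *Let $\beta\ge4$, and put $u=x-\varphi$ and $e=y-Y-\beta$.*

(i) *If $e=0$ and $X-\varphi=tu$ with $2/\beta^2\le t\le\beta^2/2$, then $(x,y)$ is one of the points $(\varphi,y_\pm)$.*

(ii) *There is a number $\beta_0\ge4$ such that, for each $\beta\ge\beta_0$, we have near $(\varphi,y_\pm)$*

$$X-\varphi=-g_\pm u-h_\pm e+O(u^2+e^2) \tag{3.2}$$

*with $g_\pm>0$. As $\beta\to\infty$,*

$$g_+\sim\frac1{2\beta^2},\qquad h_+=O(\beta^{-2}),\qquad g_-\sim2\beta^2,\qquad h_-=O(1) \tag{3.3}$$

*Proof*

(i) If $u=0$, the first equation in (3.1) gives $y=y_\pm$. Suppose $u\ne0$ and put $\omega=\varphi(1+t)+tu$, so that $xX=\varphi^2+u\omega$. Equations (3.1) imply $2y(X-x)+2\beta x=\sqrt3(1-2xX)$. Subtracting the equation for $\varphi$ and dividing by $2u$, we get

$$(1-t)y=\sqrt3\,\omega+\beta,\qquad(1-t)Y=\sqrt3\,\omega+\beta t \tag{3.4}$$

If $t=1$, then $x=X=-\beta/\sqrt3-\varphi$. Hence $xX+yY\ge\beta^2/3-\beta^2/4>1$, which contradicts (3.1).

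If $t\ne1$, put $\mu=(1-t)^2/t\in(0,\beta^2/2]$. Multiply the two equations (3.4) and use $yY=1-\varphi^2-u\omega$. The result is

$$(3+\mu)\omega^2+(1+t)(\sqrt3\,\beta-\varphi\mu)\,\omega+t\bigl(\beta^2-\mu(1-\varphi^2)\bigr)=0$$

Since $(1+t)^2=t(4+\mu)$, the discriminant of this quadratic equals

$$t\mu\bigl[\mu-\beta^2+\varphi^2(\mu^2+6\mu+12)\bigr]\le t\mu\Bigl[-\frac{5\beta^2}{16}+\frac94+\frac9{\beta^2}\Bigr]<0$$

So there is no real $\omega$, again a contradiction.

(ii) Differentiation gives

$$\chi_{xx}=2X^2-4\sqrt3XY+4Y^2,\qquad \chi_{yy}=4X^2-4\sqrt3XY+2Y^2$$

$$\chi_{xy}=2\sqrt3\,(X^2+Y^2)-8XY$$

At both points $X\sim\sqrt3/(2\beta)$. At $y_+$ we have $Y\sim1/\beta$, and $\beta^2(\chi_{xx},\chi_{xy},\chi_{yy})$ tends to $(-1/2,-\sqrt3/2,-1)$. At $y_-$ we have $Y\sim-\beta$, and $\beta^{-2}(\chi_{xx},\chi_{xy},\chi_{yy})$ tends to $(4,2\sqrt3,2)$.

For large $\beta$, therefore, $\chi_{yy}\ne1$ and $(u,e)$ are local coordinates. Taylor's formula gives (3.2) with $h=\chi_{xy}/(\chi_{yy}-1)$ and $g=h\chi_{xy}-\chi_{xx}$, and (3.3) follows. ■

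To combine many terms $\chi$ we borrow the language of resistor networks with thermal noise. Only the following definitions are used.

A *network with $l$ ports* consists of real affine functions $x_1,y_1,\dots,x_m,y_m,\xi_1,\dots,\xi_l$ on some $\mathbb R^d$ with linearly independent gradients, of weights $a_j>2$, and of a *signal* $\rho:\mathbb R^d\to\mathbb R^q$. The signal must be an affine function of $x_1,y_1,\dots,x_m,y_m$. We put

$$f(z)=\sum_{j=1}^ma_j\chi(x_j(z),y_j(z))-\tfrac12\|z\|^2$$

A *configuration* is a point $z$ in the domain of $f$ together with a vector $v\in\mathbb R^l$. Its *data* are $\rho=\rho(z)$, $\xi=(\xi_i(z))$, $v$ and

$$\gamma=\Bigl\|\nabla f(z)+\sum_{i=1}^lv_i\nabla\xi_i\Bigr\|$$

For one port and $v=-1/\xi$, the number $\gamma$ is the norm of the gradient of (2.6).

A *table with $l$ ports* is a finite non-empty set $\Sigma\subset\mathbb R^q$ of *states*, with positive numbers $\kappa_i(\sigma)$ and $\tau_i(\sigma)$ for each state and each port. We write

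$$D_\sigma(\xi,v)=\Bigl(\sum_{i=1}^l\frac{(\xi_i-\kappa_i(\sigma)v_i)^2}{\tau_i(\sigma)\kappa_i(\sigma)}\Bigr)^{1/2}$$

The table is *realizable* if there are networks $\mathcal N_k$, numbers $\delta_k\to0$ and constants $c,C$ with the following two properties.

**(R1)** In $\mathcal N_k$ the linear parts of $\xi$ and $\rho$ have norms at most $C$ and $\delta_k$, respectively. With $Z=\|(\xi,v)\|$, every configuration satisfies

$$\xi^{\mathrm T}v\ge cZ^2-C(1+\gamma^2),\qquad\|\rho\|\le C+\delta_k(\gamma+Z)$$

**(R2)** If the data of configurations of $\mathcal N_k$ converge to $(\sigma,\xi,v,\gamma)$ along a subsequence $k\to\infty$, then $\sigma\in\Sigma$ and $D_\sigma(\xi,v)\le\gamma$.

One may think of $\xi_i$, $v_i$, $\kappa_i$ and $\tau_i$ as voltage, current, resistance and temperature. For one port, $\xi v=-1$ implies $D_\sigma(\xi,v)^2\ge4/\tau(\sigma)$. Our aim is thus a realizable table in which $\tau$ is small in every state.

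Three facts are immediate from the definitions.

- The *plain port*, with one state and $\kappa=\tau=1$, is realizable. Take $d=1$, $m=q=0$ and $\xi=z$, so that $\gamma=|\xi-v|$.
- Realizable tables can be *joined*, using the orthogonal sum of their networks. The ports are listed together and the states are pairs of states.
- A function $\kappa_i$ can be multiplied by a constant $\eta>0$ without changing $\tau_i$. Replace $\xi_i$ by $\sqrt\eta\,\xi_i$ and $v_i$ by $v_i/\sqrt\eta$.

The essential operation attaches a new term $\chi$ to the first two ports. Let $\mathcal T$ be a table with $l\ge3$ ports, let $\theta\in\{0,1\}$, and let $c_1,c_2,c_3$ be affine functions on $\mathbb R^q$. Write $\xi'=(\xi_3',\xi_4,\dots,\xi_l)$ and $v'=(v_3,\dots,v_l)$.

A *model point* is a tuple $(\sigma,x,y,\xi',v',\gamma)$ with $\sigma\in\Sigma$, $(x,y)\ne0$ and $D_\sigma(\xi,v)\le\gamma$. Here the remaining entries of $\xi$ and $v$ are

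$$\begin{gathered}\xi_1=x-c_1(\sigma),\qquad \xi_2=y-c_2(\sigma),\qquad\xi_3=\xi_3'-\theta\,(x-c_3(\sigma))\\ v_1=X+\theta v_3,\qquad v_2=Y\end{gathered}\tag{3.5}$$

The model points form a closed set. Indeed, along a convergent sequence the inequality $D_\sigma\le\gamma$ bounds $(X,Y)$, and $xX+yY=1$ keeps $(x,y)$ away from zero.

**Lemma 3.2.** *Let $\mathcal T$ be realizable. Let $\mathcal T'$ be a table with $l-2$ ports, states $\Sigma'\subset\mathbb R^{q+2}$ and functions $D'_{\sigma'}$. Assume the following.*

(A) *Every model point with $\gamma=0$ and $\xi'^{\mathrm T}v'\le0$ has $\xi'=v'=0$ and $(\sigma,x,y)\in\Sigma'$.*

(B) *Model points tending to $(\sigma',0,0,0)$, where $\sigma'\in\Sigma'$, satisfy $D'_{\sigma'}(\xi',v')\le\gamma+o(\gamma+\|(\xi',v')\|)$.*

*Then $\mathcal T'$ is realizable, by networks with one additional term $\chi$.*

*Proof*

*The new networks.* For an integer $L\ge2$, add to $\mathcal N_k$ the term $L^2\chi(x,y)$, where

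$$x=\xi_1/L+c_1(\rho),\qquad y=\xi_2/L+c_2(\rho)$$

The new ports are $\xi_3'=\xi_3+\theta L(x-c_3(\rho))$ and $\xi_4,\dots,\xi_l$. The new signal is $\rho'=(\rho,x,y)$. The gradients remain independent, because $\rho$ depends only on the old functions $x_j,y_j$.

Consider a configuration of the new network, with data $(\rho',\xi',v',\gamma')$, and put $Z'=\|(\xi',v')\|$. Setting $v_1=LX+\theta v_3$ and $v_2=LY$ gives a configuration of $\mathcal N_k$. The chain rule and the identity $xX+yY=1$ yield

$$|\gamma-\gamma'|\le CL\delta_kZ,\qquad \xi'^{\mathrm T}v'=\xi^{\mathrm T}v-L^2+L\bigl(v_1c_1(\rho)+v_2c_2(\rho)-\theta v_3c_3(\rho)\bigr)$$

All constants in this proof are independent of $k$ and $L$. By (R1), $|c_i(\rho)|\le C+C\delta_k(\gamma+Z)$.

We take $k$ so large that $L\delta_k$ is below a sufficiently small constant. Then $Z'\le C(Z+L+\gamma')$, and the terms $L\delta_kZ^2$ are absorbed by $cZ^2$. We obtain

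$$\xi'^{\mathrm T}v'\ge c(Z^2+Z'^2)-C(L^2+\gamma'^2) \tag{3.6}$$

Since $\xi'^{\mathrm T}v'\le Z'^2$, it follows that

$$Z\le C(L+\gamma'+Z'),\qquad\|\rho'\|\le C+C(\gamma'+Z')/L \tag{3.7}$$

The linear parts of $\xi'$ and $\rho'$ have norms at most $C$ and $C/L$. This proves (R1), with $C/L$ in place of $\delta_k$, except for the lower bound on $\xi'^{\mathrm T}v'$.

*The choice of $k$.* Fix $L$, let $k\to\infty$, and consider configurations with $\gamma'+Z'\le L^2$. By (3.7), the quantities $\rho',\xi,v,X,Y$ are bounded, and $\gamma-\gamma'\to0$. By (R2), every limit point of

$$P=(\rho',\ \xi'/L,\ v'/L,\ \gamma'/L)$$

is a model point. We can therefore fix $k=k(L)$ so that every such $P$ lies within $L^{-2}$ of a model point. We show that these networks realize $\mathcal T'$ as $L\to\infty$.

*Property (R2).* Suppose, more generally, that there are numbers $M\ge1$ with $M/L\to0$ and

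$$(\rho',\ \xi'/M,\ v'/M,\ \gamma'/M)\to(\sigma',\bar\xi,\bar v,\bar\gamma)$$

The model points near $P$ tend to $(\sigma',0,0,0)$. Closedness and (A) give $\sigma'\in\Sigma'$. Multiply the inequality in (B) by $L/M$. The approximation error $L^{-2}$ still tends to zero after this multiplication, so

$$D'_{\sigma'}(\bar\xi,\bar v)\le\bar\gamma \tag{3.8}$$

The case $M=1$ is (R2).

*The remaining part of (R1).* If it fails on every tail of the sequence, there are configurations with $L\ge j$ and

$$\xi'^{\mathrm T}v'<Z'^2/j-j(1+\gamma'^2),\qquad j=1,2,\dots$$

Since $\xi'^{\mathrm T}v'\ge-Z'^2$, we have $Z'\to\infty$ and $\gamma'/Z'\to0$. Inequality (3.6) gives $Z'\le CL$ for large $j$. Along a subsequence, $P$ therefore tends to a model point with $\gamma=0$ and $\xi'^{\mathrm T}v'\le0$. By (A), $Z'/L\to0$.

Now apply (3.8) with $M=Z'$, along a further subsequence. It gives a unit vector $(\bar\xi,\bar v)$ with $D'_{\sigma'}(\bar\xi,\bar v)=0$ and $\bar\xi^{\mathrm T}\bar v\le0$. This is impossible, because the numbers $\kappa_i$ of $\mathcal T'$ are positive. ■

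The first application allows $c_1,c_2,c_3$ to be arbitrary functions of the state. Its spanning argument is the one used for neural networks in Reference [17].

**Lemma 3.3.** *Let $\mathcal T$ be realizable, with states $\Sigma$. There is a realizable table whose states have the form $(\sigma,\sigma^*)$, $\sigma\in\Sigma$, which has the same values $\kappa_i(\sigma)$ and $\tau_i(\sigma)$, and on which every real function of $\sigma$ is an affine function of $(\sigma,\sigma^*)$.*

*Proof*

Let $\beta$ be an affine function with $\beta\ge4$ on $\Sigma$. Join two plain ports to $\mathcal T$ as ports 1 and 2, and take $\theta=0$, $c_1=c_3=0$ and $c_2=\beta$. The model points are described by

$$(x-X)^2+(y-Y-\beta(\sigma))^2+D_\sigma(\xi',v')^2\le\gamma^2$$

Take the states $(\sigma,\varphi(\beta(\sigma)),y_\pm(\beta(\sigma)))$ with unchanged $\kappa_i$ and $\tau_i$. Condition (B) is evident, and (A) follows from Lemma 3.1(i) with $t=1$. Lemma 3.2 thus makes $\varphi(\beta(\sigma))$ a coordinate of the state. This can be repeated for any finite number of functions $\beta$.

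It remains to show that the functions $\varphi\circ\beta$ span $\mathbb R^\Sigma$. Choose a linear functional with distinct values $t_\sigma$ on $\Sigma$. Suppose that $\sum_\sigma\nu_\sigma\varphi(a+\varepsilon t_\sigma)=0$ for every $a>4$ and all small $\varepsilon$. Differentiating at $\varepsilon=0$ gives $\varphi^{(j)}(a)\sum_\sigma\nu_\sigma t_\sigma^j=0$ for all $j\ge0$. Since $\varphi$ is not a polynomial, all these sums vanish. Hence $\nu=0$. ■

The second application merges two ports into one.

**Lemma 3.4.** *Let a table with two ports be realizable, and denote its values by $\kappa_1,\tau_1$ and $\kappa_3,\tau_3$. Let $\beta\ge\beta_0$ be a function of the state such that, in every state,*

$$\frac2{\beta^2}\le\frac1{\kappa_1},\qquad\frac1{\kappa_1}+\frac1{\kappa_3}\le\frac{\beta^2}2 \tag{3.9}$$

*Then there is a realizable table with one port, each of whose states arises from an old state and a sign and has the values*

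$$\kappa'=\kappa_3+\frac1{G_\pm},\qquad\tau'\kappa'=\tau_3\kappa_3+\frac{\tau_1/\kappa_1+h_\pm^2}{G_\pm^2},\qquad\text{where }G_\pm=\frac1{\kappa_1}+g_\pm \tag{3.10}$$

*If the old table has only one state, a single term $\chi$ is added.*

*Proof*

Join a plain port as port 2, and take

$$\theta=1,\qquad c_1=(1-\kappa_1)\varphi(\beta),\qquad c_2=\beta,\qquad c_3=\varphi(\beta)$$

By Lemma 3.3 we may assume these functions to be affine. For a single state they are constants, and that lemma is not needed. The new states are $(\sigma,\varphi,y_\pm)$.

Write $v=v_3$ and $u=x-\varphi$. By (3.5), the model points are described by

$$\frac{e_1^2}{\tau_1\kappa_1}+e_2^2+\frac{e_3^2}{\tau_3\kappa_3}\le\gamma^2 \tag{3.11}$$

where

$$e_1=u-\kappa_1(X-\varphi+v),\qquad e_2=y-Y-\beta,\qquad e_3=\xi'-u-\kappa_3v$$

To check (A), let $\gamma=0$ and $\xi'v\le0$. Then $v(u+\kappa_3v)\le0$, so $v=-t_0u$ for some $t_0\in[0,1/\kappa_3]$. Hence $X-\varphi=(1/\kappa_1+t_0)u$. By (3.9) and Lemma 3.1(i), $(x,y)=(\varphi,y_\pm)$, and so $u=v=\xi'=0$.

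To check (B), put $N=\gamma+|\xi'|+|v|$. From (3.11) we have $e_i=O(N)$, and hence $u=O(N)$. Substituting (3.2) into $e_1$ gives $G_\pm u=v+e_1/\kappa_1-h_\pm e_2+O(N^2)$. Therefore

$$\xi'-\kappa'v=e_3+\frac{e_1/\kappa_1-h_\pm e_2}{G_\pm}+O(N^2)$$

The Cauchy–Schwarz inequality and (3.11) give $|\xi'-\kappa'v|\le\sqrt{\tau'\kappa'}\,\gamma+O(N^2)$. Lemma 3.2 now applies. ■

We cannot choose the sign in (3.10), so both signs must lead to a gain. With a suitable $\beta$, the minus sign gives a fixed gain at once, while the plus sign gives small gains that accumulate.

**Lemma 3.5.** *If a table with one port and $\tau\le T$ in every state is realizable, then so is a table with one port and $\tau<\frac9{10}T$ in every state.*

*Proof*

Denote the values of the given table by $\tilde\kappa,\tilde\tau$. After scaling, $0<\kappa_*\le\tilde\kappa\le1$ in every state. We construct realizable tables $\mathcal M_j$ with one port in which every state has $\kappa\le1$ and satisfies

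$$\tau<\tfrac9{10}T\qquad\text{or}\qquad\Bigl(\tau<2\kappa\ \text{ and }\ \frac1\kappa>\frac{j\kappa_*}8\Bigr) \tag{3.12}$$

For large $j$ the second alternative implies the first, which proves the lemma. The plain port serves as $\mathcal M_0$.

Let $\mathcal M_j$ have the values $\kappa,\tau$. Join it with the given table, and scale the two ports so that

$$\kappa_1=\kappa/\eta,\qquad\tau_1=\tau,\qquad\kappa_3=\eta\tilde\kappa,\qquad\tau_3=\tilde\tau$$

Put $\beta=2/\sqrt{\kappa_3}$. For small $\eta>0$ we have $\beta\ge\beta_0$, and (3.9) holds. Apply Lemma 3.4 and then replace $\kappa'$ by $\hat\kappa=\eta\kappa'$.

Let $\eta\to0$. By (3.3), $g_+\sim\kappa_3/8$, $h_+^2=O(\eta^2)$, $g_-\sim8/\kappa_3$ and $h_-=O(1)$. Formulas (3.10) give

$$\begin{aligned}&\text{sign }-:&&\hat\kappa\to0,&&\tau'\to\tfrac89\tilde\tau\\ &\text{sign }+:&&\frac1{\hat\kappa}\to\frac1\kappa+\frac{\tilde\kappa}8,&&\frac{\tau'}{\hat\kappa}\to\frac\tau\kappa\end{aligned}$$

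For the minus sign the limit satisfies the first alternative in (3.12). For the plus sign the limit of $\tau'$ is smaller than $\tau$, so the first alternative is inherited. The second alternative is inherited with $j+1$ in place of $j$. For both signs the limit of $\hat\kappa$ is below one.

All these inequalities are strict, and only finitely many quadruples $(\kappa,\tau,\tilde\kappa,\tilde\tau)$ occur. A sufficiently small $\eta$ therefore yields $\mathcal M_{j+1}$. ■

*Proof of Theorem 2.2*

Suppose that networks $\mathcal N_k$ realize a table with one port and $\tau\le T<1/R$ in every state. Let $F_k=f-\log|\xi|$ be the corresponding functions (2.6). We claim that

$$\liminf_{k\to\infty}\ \inf\|\nabla F_k\|^2\ge4/T \tag{3.13}$$

Take points, along any subsequence, at which $\|\nabla F_k\|$ is bounded, and put $v=-1/\xi$. Then $\gamma=\|\nabla F_k\|$ and $\xi v=-1$. By (R1) the data are bounded. By (R2) every limit point satisfies

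$$\gamma^2\ge\frac{(\xi-\kappa v)^2}{\tau\kappa}\ge\frac{-4\xi v}{\tau}\ge\frac4T$$

This proves (3.13). Since $4/T>4R$, Lemma 2.2 applies to $F_k$ for large $k$.

Starting from the plain port and repeating Lemma 3.5, we obtain such a table for every $R$. This proves the first assertion.

For the second, apply Lemma 3.4 once to two plain ports, scaled so that $\kappa_1=\beta^2/2$ and $1/\kappa_3=\beta^2/2-2/\beta^2$. By (3.3) and (3.10), $\tau'\to4/5$ for both signs as $\beta\to\infty$. The networks have $m=1$. Lemma 2.2 therefore gives (2.4) for every $R\in[1,5/4)$ and every $s\ge3$. ■

Theorems 2.1 and 2.2 together give (1.7).

## 4. CONSEQUENCES AND REMARKS

Inequality (2.4) holds for every real residual, so it applies to each cycle of the restarted process. The normal matrix with the same eigenvalues can repeat its worst cycle indefinitely.

**Theorem 4.1.** *Let $A$ be a matrix constructed for Theorem 2.2 and put $E=E_s(A)$. Denote by $r_{ks}$ the residual of* GMRES($s$) *after $k$ cycles.*

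(i) *For $A$ and every real $r_0$, we have $\|r_{ks}\|\le E^{Rk}\|r_0\|$.*

(ii) *For every real normal matrix $B$ with the same eigenvalues there is a real $r_0\ne0$ with $\|r_{ks}\|=E^k\|r_0\|$ for all $k$.*

(iii) *For every fixed $p\in\Pi_s$ with $p(0)=1$, we have $\|p(A)^k\|\ge E^k$.*

*Proof*

Part (i) follows from (2.4). Part (iii) holds because the spectral radius of $p(A)$ is at least $E$.

For (ii), choose $r_0$ whose components in an orthonormal eigenbasis of $B$ have the squared moduli $|w_i|$. It can be taken real, since conjugate eigenvalues carry equal weights. If $p\in\Pi_s$ and $p(0)=1$, then (2.8) and the Cauchy–Schwarz inequality give

$$\|p(B)r_0\|^2=\sum_i|w_i||p(\lambda_i)|^2\ge\frac{W^2}{W+2}=E^2\|r_0\|^2$$

Equality holds for $p(\lambda_i)=E\operatorname{sign}w_i$. One cycle thus multiplies the modulus of every component by $E$, and the argument repeats. ■

*Remark 1*

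The function $\psi_s$ is continuous on the non-singular matrices [6, 8]. The function $E_s$ is continuous at our examples, since $1/E_s$ is the sum of the moduli of the Lagrange basis polynomials at zero. Inequality (2.4) therefore holds on an open set of real matrices. Both quantities are unchanged by scaling, so it also holds for some integer matrices.

*Remark 2*

The examples have $E_s(A)$ close to one, which is the situation of a slowly converging restarted process. What is unbounded is the ratio of the rates, $\log\psi_s(A)/\log E_s(A)$. We do not claim that $\psi_s(A)/E_s(A)$ can be arbitrarily small, and Theorem 2.2 makes no assertion about complex right-hand sides.

*Remark 3*

The number of terms $\chi$ grows very quickly under repeated use of Lemma 3.5, so the proof gives no useful rate for $R_s\to\infty$. The true growth of $R_s$ within the bounds (1.7) remains open, as does the question whether $R_2=1$.
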